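# Sample Size Limits for the Identifiability of Linear ODE Systems with Hidden Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear ordinary differential equation (ODE) system with $d$ observed variables and $p$ hidden confounders that form a directed acyclic graph (DAG). Wang, Huang, Huang, Geng and Gong showed that, under a rank condition, $d+p+1$ equally spaced observations identify it, provided that all candidate systems oscillate below the Nyquist frequency. We study how many observations are needed without this restriction. For $d\ge3$ and almost every choice of observation times, **exactly $2d+p+2$** observations are necessary and sufficient to identify every system that its whole trajectory identifies. With one observation fewer, there are two stable systems that satisfy the rank condition, produce identical data and have different causal graphs. More precisely, for $d+p+1\le n\le 2d+p+1$, the spectra left unidentified by $n$ observations form a set of dimension exactly $2d+p+1-n$. Choosing the times carefully cannot restore the original count: every choice needs at least $\lfloor 3d/2\rfloor+p$ observations, and every extension of the equally spaced design needs at least $2d+p$.

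## 1 Introduction

The coefficients of an ODE describe which variables act on which others [8]. Causal conclusions drawn from a fitted ODE are therefore justified only if the observations determine those coefficients. Measurements are finite in number and often expensive, so it matters how many of them carry as much information as the whole trajectory.

We study this question for the model of Wang et al. [14]:

$$
\begin{bmatrix}\dot x(t)\\ \dot z(t)\end{bmatrix}
=\begin{bmatrix}A&B\\0&G\end{bmatrix}
\begin{bmatrix}x(t)\\ z(t)\end{bmatrix},
\qquad x(0)=x_0,\quad z(0)=z_0. \tag{1}
$$

Here $x(t)\in\mathbb R^d$ is observed, $z(t)\in\mathbb R^p$ is hidden, $p\ge1$, and the graph of $G$ is a DAG.

The first version of [14] asserted that a rank condition on the data characterizes identifiability at arbitrary observation times. The corrected version proves this for at least $d+p+1$ equally spaced times, with a bound on the imaginary parts of the eigenvalues of $A$ and of every competing matrix. Irregular sampling is the usual remedy for aliasing. One might therefore hope to remove the spectral bound by moving the times, or by adding a constant number of observations. We show that this is impossible, in two settings.

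1. **Generic observation times.** For $d\ge3$, the rank condition is insufficient for every $n$ between $d+p+1$ and $2d+p+1$, and it characterizes identifiability from $n=2d+p+2$ onward. Each observed variable thus costs two observations, and each hidden confounder costs one.
2. **Arbitrary observation times.** Even times chosen with knowledge of $d$ and $p$ must number at least $\lfloor3d/2\rfloor+p$. If the $d+p+1$ equally spaced times of [14] are kept, then $d-1$ further times are necessary and $d+1$ are sufficient.

## 2 Background

### 2.1 The observed dynamics and their causal graph

Write $\eta=(x_0,z_0,A,B,G)$ and $m=d+p$. The variable $x_j$ is a parent of $x_i$ when $A_{ij}\ne0$, and $z_j$ is a parent of $x_i$ when $B_{ij}\neq0$. All systems in this paper, true or competing, satisfy the following assumption.

> **Latent DAG:** after a permutation of the hidden variables, $G$ is strictly upper triangular.

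Then $G^p=0$, and the observed trajectory $x(\cdot;\eta)$ solves

$$
\dot x=Ax+b(t),\qquad b(t)=\sum_{k=0}^{p-1}\frac{BG^kz_0}{k!}t^k. \tag{2}
$$

Every vector polynomial $b$ of degree less than $p$ occurs. To see this, take the chain $z(t)=(t^{p-1}/(p-1)!,\dots,t,1)$ and choose $B$ accordingly [14]. As in [14], the object to be identified is $(x_0,A,Bz_0,\dots,BG^{p-1}z_0)$, or equivalently the *reduced parameter* $(x_0,A,b)$.

### 2.2 Known identifiability conditions

By [14, Theorem 4.1], the whole trajectory determines the reduced parameter if and only if **B1** holds.

> **B1:** the vectors $\gamma,A\gamma,\dots,A^{d-1}\gamma$ form a basis of $\mathbb R^d$, where $\gamma=A^px_0+\sum_{j=0}^{p-1}A^{p-1-j}BG^jz_0$.

For observations at times $t_1,\dots,t_n$, the corresponding rank condition is **C1**.

> **C1:** the vectors $(x(t_j)^\top,1,t_j,\dots,t_j^{p-1})^\top$, $1\le j\le n$, span $\mathbb R^{m}$.

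By [14, Theorem 4.2], **C1** characterizes identifiability from $n\ge m+1$ times of constant spacing $\Delta$, within the class of matrices whose eigenvalues satisfy $|\operatorname{Im}\lambda|<\pi/\Delta$.

## 3 Identifiability analysis for generic observation times

### 3.1 Universal designs and unidentifiable spectra

A *design* of size $n$ is a set $T$ of times $0\le t_1<\dots<t_n$. "Almost every" refers to Lebesgue measure.

**Definition 3.1.** The system $\eta$ is *identifiable from $T$* if every system $\eta'$ of the same dimensions with $x(t;\eta')=x(t;\eta)$ for all $t\in T$ has the same reduced parameter. No spectral restriction is imposed. The design $T$ is *universal* if every system satisfying **B1** is identifiable from $T$.

A design that contains a universal design is itself universal.

Let $D=d/dt$, and let $\Pi_p$ be the space of real polynomials of degree less than $p$. For a real monic polynomial $\chi$ of degree $d$, put

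$$
V_\chi=\{f:\mathbb R\to\mathbb R\;:\;D^p\chi(D)f=0\}.
$$

This space has dimension $m$ and contains $\Pi_p$. Write $V_\chi|_T\subseteq\mathbb R^n$ for its restriction to $T$.

**Definition 3.2.** The set $\mathcal U(T)$ consists of the real monic polynomials $\chi$ of degree $d$ for which at least one of the following holds:

- (a) some nonzero $f\in V_\chi$ vanishes on $T$;
- (b) $V_{\chi'}|_T=V_\chi|_T$ for some other real monic polynomial $\chi'$ of degree $d$.

We regard $\mathcal U(T)$ as a subset of the coefficient space $\mathbb R^d$.

**Lemma 3.1.** *A system satisfying **B1** is identifiable from $T$ if and only if the characteristic polynomial $\chi_A$ lies outside $\mathcal U(T)$. It satisfies **C1** if and only if (a) fails for $\chi_A$. The design $T$ is universal if and only if $\mathcal U(T)=\varnothing$.*

Appendix B.2 contains the proof, and also shows that **C1** implies **B1**. For a universal design, therefore, **B1**, **C1** and identifiability are all equivalent.

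### 3.2 Lower bound

The lower bound holds under an explicit condition that almost every design satisfies.

**Theorem 3.2.** *Let $d\ge3$ and $d+p+1\le n\le2d+p+1$, and let $T$ satisfy **R1**.*

> **R1:** the numbers $t_2-t_1,\dots,t_n-t_1$ are linearly independent over $\mathbb Q$.

*Then there are systems $\eta,\eta'$ with the same observations on $T$ such that:*

1. *both satisfy **B1** and **C1**;*
2. *$A$ and $A'$ each have distinct eigenvalues, all with negative real part;*
3. *under $\eta$, the only parent of $x_d$ is $x_d$ itself, whereas under $\eta'$ its parents include every observed variable and a hidden one.*

*Moreover, $\mathcal U(T)$ contains a smooth submanifold of dimension $2d+p+1-n$.*

Appendix B.3 contains the proof. The two systems disagree on whether any other variable affects $x_d$, and checking **C1** on the data gives no warning.

The construction uses $d-1$ decaying modes and one fast oscillation. Kronecker's theorem lets the oscillation take nearly arbitrary phases on $T$, which produces approximately equal observations. Exact equality requires a surjective Jacobian. A prescribed value of a cosine leaves the sign of the sine free, and we make these signs alternate along $T$. All terms in a Laplace expansion of the Jacobian then have the same sign, for any spacing of the times.

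### 3.3 Matching upper bound

**Theorem 3.3.** *Let $d\ge1$. For almost every design $T$ of size $n$, the set $\mathcal U(T)$ is empty if $n\ge2d+p+2$, and has Hausdorff dimension at most $2d+p+1-n$ otherwise.*

Appendix B.4 contains the proof. Although two competing systems may differ in every eigenvalue, a single eigenvalue of the competitor already witnesses the failure of identifiability. Counting witnesses over $\mathbb C$ lets a non-real eigenvalue contribute one parameter, which gives the sharp constant.

**Corollary 3.4.** *Let $d\ge3$. For almost every design $T$ of size $n$:*

1. *$\dim_H\mathcal U(T)=2d+p+1-n$ whenever $d+p+1\le n\le2d+p+1$;*
2. *almost every system is identifiable from $T$ if and only if $n\ge d+p+2$;*
3. *$T$ is universal if and only if $n\ge2d+p+2$.*

Thus one observation beyond the count of [14] suffices for almost every system. Each further observation lowers the dimension of the exceptional set by one, until that set disappears.

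## 4 Identifiability analysis for arbitrary observation times

An experimenter is free to violate **R1**, and arithmetic relations among the times restrict the phases available to an oscillation. This section bounds what such a choice can achieve.

### 4.1 Designs that extend an equally spaced grid

**Theorem 4.1.** *Let $d\ge2$ and $\Delta>0$.*

1. *A universal design has at least $d-1$ times outside every progression $\tau+\Delta\mathbb Z$.*
2. *Any $d+p+1$ equally spaced times, together with almost any $d+1$ further times, form a universal design.*

Appendix B.6 contains the proof. Removing the spectral restriction from the design of [14] therefore costs between $d-1$ and $d+1$ extra observations. Additional observations on the grid do not reduce the lower bound.

### 4.2 A lower bound for every design

**Theorem 4.2.** *Let $d\ge2$. Every universal design has at least $\lfloor3d/2\rfloor+p$ times.*

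Appendix B.7 contains the proof. For $d\ge4$, no placement of $d+p+1$ times is universal, and the shortfall grows linearly in $d$.

The proof starts from Theorem 4.1, which says that a universal design is far from every arithmetic progression. Frequencies that are nearly periodic on such a design leave a small residual phase that is not an affine function of time. A pair of conjugate eigenvalues can use this residual to satisfy three interpolation conditions instead of two.

## 5 Related work

**Identifiability of linear ODE systems.** Stanhope et al. [12] and Qiu et al. [10] analyze identifiability from one trajectory. Wang et al. [15] identify fully observed systems with distinct real eigenvalues from $d+1$ equally spaced observations. The closest work is [14], from which we take the model, conditions **B1** and **C1**, and the device of adjoining monomials to the state. Lemma 3.1 expresses that device through function spaces.

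**Counting generic experiments.** Sontag [11] proves that $2r+1$ generic experiments separate all distinguishable parameters of an analytic system with $r$ parameters. Applied to (2), this gives $2d(d+p+1)+1$ observations. Applied to one coordinate at a time, it gives $4d+2p+1$. The incidence argument behind Theorem 3.3 follows his method. Sontag, and earlier Aeyels [2] for observability, show that their general bounds are attained by specially constructed examples. Those examples give no lower bound for the family (1). We know of no earlier lower bound for irregular sampling of this family that exceeds the parameter count $d+p+1$ by an unbounded amount.

**Irregular sampling.** Sampled observability is known to follow from a sampling density large enough for the system's frequencies [13], or from a real spectrum [1]. Oussa [7] recovers visible spectra from a finite grid generated by two incommensurable clocks. Our use of one fast sinusoid to approximate prescribed values is the classical argument showing that sinusoids have infinite Vapnik–Chervonenkis dimension. It gives approximate agreement on any number of rationally independent times, while Corollary 3.4 locates where exact agreement stops.

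## 6 Conclusion

Without a spectral restriction, and for $d\geq3$, generic observation times carry all the identifying information of the trajectory exactly when there are at least $2d+p+2$ of them. The smallest universal design has between $\lfloor3d/2\rfloor+p$ and $2d+p+2$ times.

We have not closed this last gap. For $d\ge3$, a universal design with fewer than $2d+p$ times would have to violate **R1** and contain no $d+p+1$ equally spaced times. Our results also concern error-free observations, and the counterexamples may need very high frequencies, for which we give no bound.

## References

[1] P.-A. Absil, I. Cojuhari, I. Fiodorov, and A. L. Tits. Strong versions of impulsive controllability and sampled observability. *Automatica*, 2024.

[2] D. Aeyels. On the number of samples necessary to achieve observability. *Systems & Control Letters*, 1, 1981.

[3] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

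[4] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, 5th edition, 1979.

[5] S. Karlin and W. J. Studden. *Tchebycheff Systems*. Interscience, 1966.

[6] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[7] V. Oussa. What time reveals. Open problems in dynamical sampling posed by Akram Aldroubi. arXiv:2612.42389.

[8] J. M. Mooij, D. Janzing, and B. Schölkopf. From ordinary differential equations to structural causal models: the deterministic case. *UAI*, 2013.

[9] G. Pólya and G. Szegő. *Problems and Theorems in Analysis II*. Springer, 1976.

[10] X. Qiu, T. Xu, B. Soltanalizadeh, and H. Wu. Identifiability analysis of linear ordinary differential equation systems with a single trajectory. *Applied Mathematics and Computation*, 430, 2022.

[11] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002. arXiv:math/0111135.

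[12] S. Stanhope, J. E. Rubin, and D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM Journal on Applied Dynamical Systems*, 13(4), 2014.

[13] L. Y. Wang et al. State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. *IEEE Transactions on Automatic Control*, 56, 2011.

[14] Y. Wang, B. Huang, W. Huang, X. Geng, and M. Gong. Identifiability analysis of linear ODE systems with hidden confounders. *NeurIPS*, 2024. Corrected version, arXiv:2410.21917.

[15] Y. Wang, W. Huang, M. Gong, X. Geng, T. Liu, K. Zhang, and D. Tao. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. *Journal of Machine Learning Research*, 25(154), 2024.

## Appendix A Summary of sample sizes

The table assumes $d\ge3$ and no spectral restriction.

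| Observation times | Systems to be identified | Necessary | Sufficient | Result |
|---|---|---|---|---|
| Almost every design | Almost every system | $d+p+2$ | $d+p+2$ | Cor. 3.4 |
| Almost every design | All satisfying **B1** | $2d+p+2$ | $2d+p+2$ | Cor. 3.4 |
| Best extension of $d+p+1$ equally spaced times | All satisfying **B1** | $2d+p$ | $2d+p+2$ | Thm. 4.1 |
| Best design | All satisfying **B1** | $\lfloor3d/2\rfloor+p$ | $2d+p+2$ | Thms. 4.2, 3.3 |

## Appendix B Detailed proofs

### B.1 Preliminaries

When a function is used as a vector, we mean its values on $T$. Products of vectors are entrywise.

**Kronecker's theorem** [4, Theorem 444]. If the entries of $\beta\in\mathbb R^\kappa$ are linearly independent over $\mathbb Q$, then $\{\omega\beta:\omega>\omega_0\}$ is dense modulo $2\pi\mathbb Z^\kappa$ for every $\omega_0$.

A *real-exponent space* of dimension $N$ is the real solution space of $Q(D)f=0$, where $Q$ is monic of degree $N$ and has only real roots. A nonzero member has at most $N-1$ real zeros [9, Part V, Problem 75], so such a space is a Chebyshev system [5]. Its restriction to $n$ distinct points has dimension $\min(n,N)$. The determinant of a fixed basis at $N$ increasing points never vanishes, and by continuity it has constant sign.

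**Lemma B.1.** *Let $U,U'$ be real-exponent spaces of dimensions $N,N'$. If $(-1)^jv_j>0$ for $1\le j\le n$, then*

$$
\dim\big(U|_T+v\,U'|_T\big)=\min(n,N+N').
$$

*Proof.* It suffices to treat $n=N+N'$. For larger $n$, discard the last points. For smaller $n$, append points on the right and continue the alternating signs.

Form the square matrix whose columns are a basis of $U$, followed by $v$ times a basis of $U'$. Laplace expansion along the last $N'$ columns gives the determinant

$$
\pm\sum_{|S|=N'}\Big(\prod_{j\in S}(-1)^jv_j\Big)\det U'[S]\,\det U[S^c],
$$

where $U[S]$ denotes the basis evaluated at the times indexed by $S$, in increasing order. All summands are nonzero and have the same sign. ∎

### B.2 Proof of Lemma 3.1

Differentiating (2) gives $x^{(p)}(t)=e^{At}\gamma$. By Cayley–Hamilton, every coordinate of $x$ lies in $V_{\chi_A}$. The coordinates are independent modulo $\Pi_p$ exactly when those of $e^{At}\gamma$ are independent, which is **B1**. In particular, **C1** implies **B1**. Under **B1**, the functions

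$$
x_1,\dots,x_d,1,t,\dots,t^{p-1} \tag{3}
$$

form a basis of $V_{\chi_A}$, and **C1** says that restriction to $T$ is injective on this space.

Conversely, suppose that functions of the form (3) are a basis of some $V_\chi$. This space is invariant under $D$, so $x$ solves an equation of the form (2). It is therefore the trajectory of a system satisfying **B1**. Since $V_{\chi_A}=V_\chi$, we have $\chi_A=\chi$. Thus every $\chi$ occurs, and the last assertion of the lemma follows from the first.

Let $\eta$ satisfy **B1**, and put $\chi=\chi_A$. There are three cases.

*Suppose that (a) holds*, with witness $f$. Replace $x_1$ by $x_1+\varepsilon f$. For small $\varepsilon\ne0$, (3) remains a basis. We obtain a different trajectory, hence a different reduced parameter, with the same observations.

*Suppose that (a) fails and (b) holds.* Choose $x_i'\in V_{\chi'}$ agreeing with $x_i$ on $T$. Together with the monomials, these functions are independent on $T$, so they form a basis of $V_{\chi'}$. They define a system with the same observations and $\chi_{A'}\ne\chi_A$.

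*Suppose that both fail*, and let $\eta'$ have the same observations as $\eta$. Then $V_\chi|_T\subseteq V_{\chi_{A'}}|_T$. The left side has dimension $m$, so equality holds and $\chi_{A'}=\chi$. Each $x_i-x_i'$ lies in $V_\chi$ and vanishes on $T$, so $x=x'$. Expanding $\dot x$ in the basis (3) gives $(A,b)=(A',b')$. ∎

### B.3 Proof of Theorem 3.2

**Step 1: a solution with free phases.** Fix distinct negative numbers $\alpha,\sigma_1,\dots,\sigma_{d-1}$, and set

$$
g(t)=t^{p-1}+\sum_{k=1}^{d-1}e^{\sigma_kt}.
$$

Take $\rho>\max_je^{-\alpha t_j}|g(t_j)|$. We can choose angles $\theta_j$ such that

$$
\rho e^{\alpha t_j}\cos\theta_j=g(t_j),\qquad (-1)^jv_j>0,\quad\text{where } v_j=\rho e^{\alpha t_j}\sin\theta_j .
$$

Introduce the $2d+p+2$ real variables

$$
\xi=(P,c,s,r,a,\nu,\varphi)\in\Pi_p\times\mathbb R^{d-1}\times\mathbb R^{d-1}\times\mathbb R^4 .
$$

For $\vartheta\in\mathbb R^n$, define $\Phi(\xi,\vartheta)\in\mathbb R^n$ by

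$$
\Phi_j=P(t_j)+\sum_{k=1}^{d-1}c_ke^{s_kt_j}-re^{at_j}\cos(\vartheta_j+\nu t_j+\varphi).
$$

Then $\Phi(\xi^0,\theta)=0$ at $\xi^0=(t^{p-1},\mathbf 1,\sigma,\rho,\alpha,0,0)$.

**Step 2: three ranks.** At $(\xi^0,\theta)$, the derivatives with respect to $P$ span $\Pi_p|_T$. The others are

$$
\partial_{c_k}\Phi=e^{\sigma_kt},\quad
\partial_{s_k}\Phi=te^{\sigma_kt},\quad
\partial_r\Phi=-g/\rho,\quad
\partial_a\Phi=-tg,\quad
\partial_\varphi\Phi=v,\quad
\partial_\nu\Phi=tv.
$$

Since $m+1\le n\le2d+p+1$, Lemma B.1 gives the following.

- **(J1)** *The derivative with respect to $\xi$ has rank $n$.* Indeed, $tg=t^p+\sum_kte^{\sigma_kt}$, so its range is $U|_T+v\,\Pi_2|_T$. Here $U=\Pi_{p+1}+\operatorname{span}_k\{e^{\sigma_kt},te^{\sigma_kt}\}$ has dimension $2d+p-1$.
- **(J2)** *The derivative with respect to the $m$ variables $(P,c_1,\dots,c_{d-2},r,\varphi)$ has rank $m$.* Its range is $U_0|_T+\mathbb Rv$, where $U_0=\Pi_p+\operatorname{span}\{e^{\sigma_kt}:k\le d-1\}$ has dimension $m-1$.
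- **(J3)** *The derivative with respect to the $m+2$ variables $(P,c,s_{d-1},r,\varphi)$ has rank $m+1$.* Its range is $(U_0+\mathbb R\,te^{\sigma_{d-1}t})|_T+\mathbb Rv$.

Choose a bounded open neighborhood $\Xi\times\Theta$ of $(\xi^0,\theta)$ on which these three ranks are at least the stated values. Require also that $P$, $r$ and all $c_k$ be nonzero there, and that $a,s_1,\dots,s_{d-1}$ be distinct and negative. By (J1) and the implicit function theorem, after shrinking $\Theta$, the equation $\Phi(\xi,\vartheta)=0$ has a solution in $\Xi$ for every $\vartheta\in\Theta$.

**Step 3: realizing the phases.** By **R1** and Kronecker's theorem, there are $\omega>\sup_\Xi|\nu|$ and $\vartheta\in\Theta$ with

$$
\vartheta_j\equiv\theta_1+\omega(t_j-t_1)\pmod{2\pi},\qquad 1\le j\le n.
$$

Fix them. By (J1), the set $\mathcal M=\{\xi\in\Xi:\Phi(\xi,\vartheta)=0\}$ is a nonempty manifold of dimension $2d+p+2-n$. For $\xi\in\mathcal M$, put $\phi(t)=\theta_1+\omega(t-t_1)+\nu t+\varphi$ and $\Omega=\omega+\nu>0$. Then

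$$
f(t)=P(t)+\sum_{k=1}^{d-1}c_ke^{s_kt}-re^{at}\cos\phi(t)
$$

is zero at every time in $T$.

**Step 4: the two systems.** Let

$$
x(t)=\big(e^{at}\cos\phi(t),\;e^{at}\sin\phi(t),\;e^{s_1t},\dots,e^{s_{d-2}t}\big)^\top .
$$

This is the trajectory of a system $\eta$ with $B=0$ and

$$
A=\begin{bmatrix}a&-\Omega\\ \Omega&a\end{bmatrix}\oplus\operatorname{diag}(s_1,\dots,s_{d-2}).
$$

Since $d\ge3$, the only parent of $x_d=e^{s_{d-2}t}$ is $x_d$ itself.

Define $x_i'=x_i$ for $i<d$, and $x_d'=x_d-f/c_{d-2}$. Then $x'=x$ on $T$. Writing $\mu=s_{d-1}$, we have

$$
c_{d-2}x_d'=rx_1-\sum_{k=1}^{d-3}c_kx_{k+2}-c_{d-1}e^{\mu t}-P .
$$

Applying $D-\mu$ gives

$$
c_{d-2}(\dot x_d'-\mu x_d')=r(a-\mu)x_1'-r\Omega x_2'-\sum_{k=1}^{d-3}c_k(s_k-\mu)x_{k+2}'-(\dot P-\mu P).
$$

Hence $x'$ is the trajectory of a system $\eta'$. Every entry in the last row of $A'$ is nonzero. The last row of $B'$ is also nonzero, because $\dot P-\mu P\ne0$. The eigenvalues of $A'$ are $a\pm i\Omega,s_1,\dots,s_{d-3},\mu$. This proves assertions 2 and 3.

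At $(\xi,\vartheta)$, the derivatives in (J2) are, up to nonzero factors, the functions (3) restricted to $T$. So the common observations satisfy **C1**, and both systems satisfy **B1**. This proves assertion 1.

**Step 5: dimension.** By Lemma 3.1, $\chi_A\in\mathcal U(T)$ for every $\xi\in\mathcal M$. The roots of $\chi_A$ are simple, so $(a,\nu,s_1,\dots,s_{d-2})$ are local coordinates for $\chi_A$. These are exactly the variables omitted in (J3).

The differential of $\xi\mapsto\chi_A$ on $\mathcal M$ therefore has a kernel of dimension at most $(m+2)-(m+1)=1$. Its rank is at least $2d+p+1-n$, so its image contains a submanifold of that dimension. ∎

### B.4 Proof of Theorem 3.3

We first establish two lemmas.

**Lemma B.2.** *If $\chi\in\mathcal U(T)$, then for some $\mu\in\mathbb C$ the equation*

$$
D^p\chi(D)(D-\mu)f=0 \tag{4}
$$

*has a nonzero complex solution vanishing on $T$.*

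*Proof.* In case (a) of Definition 3.2, any $\mu$ works. In case (b), the polynomials $s^p\chi(s)$ and $s^p\chi'(s)$ are distinct, monic and of equal degree. So some $\mu$ has multiplicity $k\ge0$ in the first and greater multiplicity in the second. The function $t^ke^{\mu t}$ belongs to the complexification of $V_{\chi'}$, but not to that of $V_\chi$. By (b), it agrees on $T$ with a member $g$ of the latter. Take $f=t^ke^{\mu t}-g$. ∎

**Lemma B.3.** *Let $O\subseteq\mathbb C^R$ be open, and let $H:O\to\mathbb C^d$ be holomorphic. Let $f_\zeta(t)$ be holomorphic on $O\times\mathbb C$, with $f_\zeta\not\equiv0$ for every $\zeta$. For almost every $T\in\mathbb R^n$, the set*

$$
E_T=\{H(\zeta):f_\zeta(t_1)=\dots=f_\zeta(t_n)=0\}\cap\mathbb R^d
$$

*is empty if $n>R$, and has Hausdorff dimension at most $R-n$ otherwise.*

*Proof.* Allow complex times. Every zero of $f_\zeta$ has finite order. The pairs $(\zeta,T)$ with $f_\zeta|_T=0$ are therefore covered by the countably many sets

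$$
I_k=\{(\zeta,T):f_\zeta^{(k_j-1)}(t_j)=0\ne f_\zeta^{(k_j)}(t_j)\text{ for all }j\},\qquad k\in\mathbb Z_{\ge1}^n .
$$

By the implicit function theorem, each nonempty $I_k$ is a complex manifold of dimension $R$.

A holomorphic image of such a manifold is covered by countably many complex submanifolds of dimension at most $R$. Indeed, on each component the constant rank theorem applies where the rank is maximal. The remaining points form a proper analytic subset, which is a countable union of manifolds of lower dimension [3], and we induct on the dimension. Apply this to the map $(\zeta,T)\mapsto(H(\zeta),T)$.

A complex submanifold of dimension $R'\le R$ is locally a graph over $R'$ of the coordinates. Its real points thus lie locally in a smooth image of an open subset of $\mathbb R^{R'}$. It follows that $E=\{(y,T)\in\mathbb R^{d+n}:y\in E_T\}$ is a countable union of sets $E^i$ of finite $R$-dimensional Hausdorff measure.

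If $n>R$, the projection of $E$ to $\mathbb R^n$ is null. If $n\le R$, the slicing inequality [6, Theorem 7.7] states that

$$
\int^*\mathcal H^{R-n}(E^i_T)\,dT\le C\,\mathcal H^R(E^i)<\infty .
$$

For almost every $T$, all the slices $E^i_T$ therefore have finite $\mathcal H^{R-n}$ measure. ∎

*Proof of the theorem.* Equation (4) has order $m+1$. Its solution depends holomorphically on $t$, on the $d$ coefficients of $\chi$ (now allowed to be complex), on $\mu$, and on $m+1$ initial values. A nonzero solution can be scaled so that one initial value equals $1$. This gives $m+1$ families of nonzero functions, each with

$$
R=d+1+m=2d+p+1
$$

complex parameters. Let $H$ return the coefficients of $\chi$. By Lemma B.2, $\mathcal U(T)$ is contained in the union of the corresponding sets $E_T$. Lemma B.3 completes the proof. ∎

### B.5 Proof of Corollary 3.4

Almost every design satisfies **R1**, so assertion 1 follows from Theorems 3.2 and 3.3.

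A design satisfying **R1** with $n\le m+1$ extends to one of size $m+1$ that also satisfies it. Removing times can only enlarge $\mathcal U(T)$. By Theorem 3.2, $\mathcal U(T)$ then has nonempty interior. For $n\ge m+2$, it is null for almost every $T$, by Theorem 3.3. Assertion 3 now follows from the two theorems and Lemma 3.1.

For assertion 2, use Lebesgue measure on $(x_0,z_0,A,B)$ and the entries of a strictly upper triangular $G$. Condition **B1** fails only on the zero set of a nonzero polynomial. The map $A\mapsto\chi_A$ is polynomial and surjective, hence a submersion outside a null set. It pulls null sets back to null sets, and nonempty open sets back to nonempty open sets. Lemma 3.1 gives the assertion. ∎

### B.6 Proof of Theorem 4.1

**Part 1.** Suppose that the times of $T$ outside the progression are $\tau_1,\dots,\tau_k$, with $k\le d-2$. Put $\tau_0=\tau$. The nonzero function

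$$
f(t)=\prod_{j=0}^{k}\sin\frac{\pi(t-\tau_j)}{\Delta}
$$

vanishes on $T$. It is a combination of the exponentials $e^{i\pi lt/\Delta}$ with $l=-k-1,-k+1,\dots,k+1$. These $k+2\le d$ exponents are closed under conjugation, so they are roots of a real monic $\chi$ of degree $d$. Then $f\in V_\chi$, and $T$ is not universal.

**Part 2.** Let the grid be $\tau+j\Delta$, $0\le j\le m$. Consider any nonzero solution of an equation (4) that vanishes on it, and write

$$
f(t)=\sum_\lambda Q_\lambda(t-\tau)e^{\lambda(t-\tau)},\qquad \deg Q_\lambda<m_\lambda .
$$

Here $\lambda$ ranges over the distinct characteristic roots, whose multiplicities satisfy $\sum m_\lambda=m+1$ and $m_0\ge p$.

The sequence $f(\tau+j\Delta)$ satisfies a monic recurrence of order $m+1$, so it vanishes for every $j\ge0$. Group the roots into classes according to the value of $e^{\lambda\Delta}$. The sequences $j^kw^j$, for distinct pairs $(k,w)$ with $w\neq0$, are linearly independent. Hence $\sum Q_\lambda=0$ within each class.

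Fix the multiplicities, the partition into classes, and the integers $(\lambda-\lambda')\Delta/(2\pi i)$ within each class. There are countably many choices. In each class, use the relation $\sum Q_\lambda=0$ to eliminate a polynomial with largest $m_\lambda$. For a class of total multiplicity $L$, the remaining parameters are as follows.

- If it does not contain $0$, there are at most $L-1$ free coefficients and one free root.
- If it contains $0$, there are at most $L-p$ free coefficients and no free root.

The total is at most $m+1-p=d+1$. Some free coefficient is nonzero, and scaling it to $1$ leaves at most $d$ complex parameters. Restrict them to the open set where different classes have different values of $e^{\lambda\Delta}$. There the function is never identically zero.

Apply Lemma B.3 with $H=0$ to each of these countably many families. For almost every choice of $d+1$ further times, no such $f$ vanishes on all of them. Lemma B.2 then gives $\mathcal U(T)=\varnothing$. ∎

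### B.7 Proof of Theorem 4.2

For $h\in\mathbb R^n$ and $\sigma\in\mathbb R^K$, let $M(\sigma)$ be the matrix with the $q+3K$ columns

$$
1,t,\dots,t^{q-1},\qquad e^{\sigma_kt},\ \ te^{\sigma_kt},\ \ he^{\sigma_kt}\quad(1\le k\le K).
$$

**Lemma B.4.** *Let $q\ge1$, $K\ge0$ and $n=q+3K-1$. Suppose that $h$ differs from every affine function of $t$ in at least $K-1$ entries. Then $M(\sigma)$ has rank $n$ for some $\sigma$.*

*Proof.* We induct on $K$. For $K=0$, this is polynomial interpolation. Let $K\ge1$.

*Case 1: $h$ differs from some affine function in at most $K$ entries.* Subtracting that function leaves the column space unchanged. We may thus assume that the support $S$ of $h$ has size $K-1$ or $K$. Take distinct nonzero $\sigma_k$. The columns $he^{\sigma_kt}$ span all vectors supported on $S$. The other columns come from a real-exponent space of dimension $q+2K\ge n-|S|$, so they interpolate arbitrary values outside $S$. The rank is $n$.

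*Case 2: $h$ differs from every affine function in at least $K+1$ entries.* Let $L$ be the affine function agreeing with $h$ at $t_{n-1}$ and $t_n$. Let $i$ be the largest index with $h_i\ne L(t_i)$, and put $J=\{i,n-1,n\}$.

After the indices in $J$ are deleted, $h$ differs from every affine function in at least $K-2$ entries. By induction, choose $\sigma_1,\dots,\sigma_{K-1}$ so that the columns not involving $\sigma_K$ interpolate arbitrary values outside $J$. These columns and the unit vectors $e_j$, $j\in J$, span $\mathbb R^n$.

The vectors $w^{(n)}=1$, $w^{(n-1)}=t-t_n$ and $w^{(i)}=h-L$ have their last nonzero entries at $n$, $n-1$ and $i$, respectively. Therefore

$$
e^{\sigma_K(t-t_j)}\,w^{(j)}/w^{(j)}_j\longrightarrow e_j\qquad(\sigma_K\to+\infty,\ j\in J).
$$

These vectors lie in the column space of $M(\sigma)$. So the rank is $n$ for large $\sigma_K$. ∎

*Proof of the theorem.* Put $K=\lfloor d/2\rfloor\ge1$ and $q=p+d-2K$, so that $q+3K=\lfloor3d/2\rfloor+p$. Suppose that a smaller universal design $T$ exists. By adding times, we may assume that $n=q+3K-1$.

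**Step 1: a residual phase.** The additive group generated by the numbers $t_j-t_1$ is free of finite rank $\kappa$. Hence

$$
t_j-t_1=\langle\ell_j,\beta\rangle,\qquad \ell_j\in\mathbb Z^\kappa,
$$

where the entries of $\beta$ are linearly independent over $\mathbb Q$. For each noncollinear triple $\ell_i,\ell_j,\ell_k$, the vector

$$
(t_j-t_i)(\ell_k-\ell_i)-(t_k-t_i)(\ell_j-\ell_i)
$$

is nonzero. Choose $u\in\mathbb R^\kappa$ orthogonal to none of these finitely many vectors, and set $h_j=\langle\ell_j,u\rangle$. Three points $(t_j,h_j)$ can then be collinear only if their vectors $\ell_j$ are collinear.

Suppose that $h$ agrees with an affine function on an index set $S$. The integer vectors $\ell_j$, $j\in S$, lie on a line, so their differences are integer multiples of one integer vector. The times $t_j$, $j\in S$, thus lie in an arithmetic progression. Part 1 of Theorem 4.1 gives $n-|S|\ge d-1\ge K-1$. Hence Lemma B.4 applies.

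**Step 2: a linear relation involving every mode.** The matrix $M(\sigma)$ has size $n\times(n+1)$. Let $M_k(\sigma)$ be the minor obtained by omitting the column $he^{\sigma_kt}$. Full rank is an open condition, so it holds at some $\sigma$ with distinct nonzero entries. There the kernel is spanned by the vector of signed maximal minors.

If every $M_k(\sigma)$ were zero, a nonzero member of a real-exponent space of dimension $q+2K\le n$ would vanish on $T$, which is impossible. So some $M_k$ is not identically zero. Permuting the entries of $\sigma$ permutes these minors up to sign, so none is identically zero.

The minors are analytic. We can therefore fix distinct nonzero $\sigma_1,\dots,\sigma_K$ at which all of them are nonzero. Then $M(\sigma)$ has rank $n$, and its kernel gives a relation

$$
P^0(t_j)+\sum_{k=1}^Kc_k^0e^{\sigma_kt_j}(h_j+a_k^0+b_k^0t_j)=0,\qquad 1\le j\le n, \tag{5}
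$$

with $P^0\in\Pi_q$ and every $c_k^0\ne0$.

**Step 3: from the relation to an exact zero.** For $\delta\in\mathbb R$ and $h'\in\mathbb R^n$, consider the equations

$$
P(t_j)+\sum_{k=1}^Kc_ke^{\sigma_kt_j}\,\frac{\sin\big(\delta(h_j'+a_k+b_kt_j)\big)}{\delta}=0,\qquad 1\le j\le n. \tag{6}
$$

Their left sides extend analytically to $\delta=0$. At $(\delta,h')=(0,h)$, relation (5) is a solution. Since every $c_k^0\ne0$, the derivative with respect to $(P,a,b,c)$ there has the same range as $M(\sigma)$, so it is surjective. By the implicit function theorem, (6) is solvable for all $(\delta,h')$ near $(0,h)$, with bounded $b_k$ and nonzero $c_k$.

Fix a small $\delta>0$. Kronecker's theorem gives arbitrarily large $\omega$ with $\omega\beta\equiv\delta u'\pmod{2\pi\mathbb Z^\kappa}$, where $u'$ is arbitrarily close to $u$. Set $h_j'=\langle\ell_j,u'\rangle$, so that $\omega(t_j-t_1)\equiv\delta h_j'\pmod{2\pi}$. For the corresponding solution of (6), the function

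$$
f(t)=P(t)+\sum_{k=1}^K\frac{c_k}{\delta}\,e^{\sigma_kt}\sin\big(\omega(t-t_1)+\delta(a_k+b_kt)\big)
$$

vanishes on $T$.

For large $\omega$, every frequency $\omega+\delta b_k$ is positive. The $\sigma_k$ are distinct and the $c_k$ are nonzero, so $f\not\equiv0$. Finally, $f\in V_\chi$ for the real monic polynomial

$$
\chi(s)=s^{d-2K}\prod_{k=1}^K\big((s-\sigma_k)^2+(\omega+\delta b_k)^2\big)
$$

of degree $d$. Thus $\chi\in\mathcal U(T)$, which by Lemma 3.1 contradicts the universality of $T$. ∎
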